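\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\us}{\underline\sigma}
\newcommand{\os}{\overline\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Hypercontractivity at an erratic horizon: the sharp mixed-norm Krylov estimate under volatility uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
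We consider continuous martingales in $\R^d$ whose scalar volatility is an arbitrary adapted process with values in $[\us,\os]$, where $0<\us<\os$. For $d=1$ this is the full uncertain volatility model. Let $k=(\os-\us)/(\os+\us)$ and $1<q,r<\infty$. We prove that, away from the initial time, Krylov's estimate holds in $L^q_t(L^r_x)$ uniformly over these models if and only if
\[(r-1)\big(\min(q,r)-1\big)>k^2.\]
Up to the initial time, one must add the heat kernel condition $d/r+2/q<2$. It follows that, for $q\le r$ and an independent bounded horizon $\tau$ staying away from zero, the worst-case expectation of $g(X_\tau)$ is controlled by $\|g\|_{L^r}$ and the $L^q$ norm of the density of $\tau$ above Nelson's curve $(q-1)(r-1)=k^2$, and not below it. If $\tau$ has no density, the laws of $X_\tau$ are not uniformly absolutely continuous, however narrow the band. For default intensities dominated by a deterministic $L^q$ function, we deduce the exact integrability of the default payoff that guarantees finite values in volatility control and volatility ambiguity problems. When default is possible from time zero, we do the same for the well-posedness of the associated pre-default 2BSDE.
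\end{abstract}

\section{Introduction}
\subsection{Krylov's estimate and stochastic control}
Let $X$ be a continuous martingale in $\R^d$ with bounded, non-degenerate volatility. Its law at a given time may be singular \cite{FK,Saf}. Averaging in time restores a density. This is the content of Krylov's estimate
\begin{equation}\label{intro}
\E\int_0^T|f(t,X_t)|\,dt\le C\Big(\int_0^T\|f(t,\cdot)\|_{L^r}^q\,dt\Big)^{1/q},
\end{equation}
which is the basic tool for control problems with measurable rewards. It holds for $q=r=d+1$ \cite{Kry80}, and more generally when $q\le r$ and $d/r+1/q\le1$ \cite{Naz,Kry26}. These exponents can be lowered by a non-explicit amount that depends on the ellipticity \cite{FS,Esc,Kry26}.

\subsection{Second order BSDE and sharp exponents under volatility uncertainty}
When the volatility is controlled or ambiguous, the value of a problem is described by a second order backward stochastic differential equation (2BSDE) \cite{STZ,PTZ}. The theory requires the data to be integrable uniformly over a non-dominated set of models. For Markovian data, this asks for the exponents in \eqref{intro} that are valid for a given volatility band.

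The elliptic form of this question is Pucci's conjecture. It was proved in the plane in \cite{AIM} and recently in all dimensions in \cite{HW,CTW}. In the parabolic case, Krylov \cite{Kry16} showed that Sobolev solvability may fail even in dimension one; see also \cite{Dong}. Dong and Li \cite{DL} have constructed one-dimensional counterexamples at explicit exponents depending on the ellipticity. For a scalar coefficient, the $L^2$ bound on the density is the duality lemma of Pierre and Schmitt \cite{PS}, improved to $L^{2+\eps}$ in \cite{CDF}. These parabolic results concern a single exponent in time and space. To our knowledge, the sharp range for $q\ne r$ was not known for any non-trivial band.

\subsection{2BSDE with erratic horizon}
Gennaro and Mastrolia \cite{GM} study 2BSDEs stopped at an exogenous default time $\tau$, which they call an erratic horizon. They assume that $\tau$ has the same conditional density in every model, and that its intensity has a finite moment of some order larger than one. Following \cite{KLN}, they reduce the problem to an auxiliary 2BSDE without jump. The integrability of the payoff over all models is a hypothesis of their results.

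This setting makes the off-diagonal case of \eqref{intro} the relevant one. If $\tau$ is independent of $X$ and has density $\gamma$, then
\[\E[g(X_\tau)]=\E\int\gamma(t)g(X_t)\,dt.\]
The exponent $q$ now measures how unpredictable the horizon is, and $r$ measures how singular the payoff is. They are unrelated, and $q$ may be close to $1$.

\subsection{Contribution: the exact trade-off between horizon and payoff}
\paragraph{Motivation.} Whoever controls the volatility can concentrate $X$ on a thin set at a known date. An erratic horizon limits this ability, and we determine by how much. For example, take $d=1$, a volatility between $20\%$ and $30\%$, and an independent horizon in $[t_0,T]$, $t_0>0$, with density in $L^{1.01}$. The condition $1/r+1/q\le1$ asks for $r\ge101$. The true threshold is $r=5$.

\paragraph{Contribution and structure.} We work with a scalar volatility in $[\us,\os]$, which is no restriction when $d=1$. Section~\ref{sec:frame} states the main result, Theorem~\ref{thm:main}, which determines all pairs $(q,r)\in(1,\infty)^2$ for which \eqref{intro} holds, boundary cases included. For $q\le r$ and away from time zero, the critical curve is
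\[(q-1)(r-1)=\Big(\frac{\os-\us}{\os+\us}\Big)^2.\]
This is Nelson's hypercontractivity curve \cite{Nel} for two Gaussian variables with correlation $(\os-\us)/(\os+\us)$. Sufficiency is proved in Section~\ref{sec:suff} and necessity in Section~\ref{sec:nec}. Section~\ref{sec:app} applies the theorem to erratic horizons. It shows in particular that a density assumption on $\tau$ cannot be dispensed with.

\paragraph{Methodological contributions.} The main new object is a convex Lyapunov function for the flow of marginal laws. It is the value of a deterministic control problem whose controls are required to be monotone in time. The monotonicity keeps the value bounded. The Markov property of the Laplacian then shows that this constraint is not binding at the initial time, and the resulting first order conditions produce the critical curve.

Several ideas come from elsewhere. The running reward of our control problem is modelled on Burkholder's function \cite{Bur}. Recent sharp bounds for singular integrals \cite{Gue,OSS} suggest other routes to the diagonal case $q=r$; our contribution is the curve off the diagonal. We guessed this curve by analogy with quasiconformal distortion \cite{Smi,PrS}, although no complex analysis of that kind enters the proof. The counterexamples are staircase laminates in the tradition of \cite{AFS}, and on the diagonal the closest earlier construction is \cite{DL}. Here they are driven by a two-state Markov chain, so that the exceptional times are the same at every point of space.

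\section{Mathematical framework and definitions}\label{sec:frame}
\subsection{Probabilistic framework}
Fix $d\ge1$, $T>0$ and $0<\us<\os$, and set $k:=(\os-\us)/(\os+\us)\in(0,1)$.

\begin{definition}
A continuous $\R^d$-valued process $(X_t)_{t\ge0}$ on a filtered probability space is \emph{admissible} if $X-X_0$ is a martingale with $d\la X\ra_t=\hat\sigma_t^2I_d\,dt$, where $\hat\sigma$ is progressively measurable with values in $[\us,\os]$. We write $\cP_0$ for the set of laws of admissible processes with $X_0=0$.
\end{definition}

Admissibility is preserved by time shifts, by Brownian scaling, and by a change of measure whose density is known at the initial time. We use Krylov's estimate in the following form \cite[Section 2.3]{Kry80}: for every admissible $X$ and Borel $f$,
\begin{equation}\label{krylov}
\E\int_0^T|f(t,X_t)|\,dt\le C(d,\us,\os,T)\,\|f\|_{L^{d+1}((0,T)\times\R^d)}.
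\end{equation}

\subsection{Enlargement of filtration}\label{sec:cox}
Let $\lambda\ge0$ be a progressively measurable process on the canonical space, with $\lambda=1$ after $T$, and let $\Lambda_t:=\int_0^t\lambda_s\,ds$. Extend every model by an independent standard exponential variable $\Theta$, set $\tau:=\inf\{t:\Lambda_t\ge\Theta\}$, and enlarge the filtration progressively with $\tau$. The conditional density of $\tau$ given $X$ is $\lambda_te^{-\Lambda_t}$ in every model, as required in \cite{GM}. By an \emph{independent horizon} we mean a random time that is independent of $X$ and has the same law in every model.

\subsection{Spaces}
We write $\|\cdot\|_r$ for the norm of $L^r$ and $|B|$ for Lebesgue measure. For $f$ on $(0,T)\times\R^d$, $\|f\|_{q,r}$ is the $L^q(0,T)$ norm of $t\mapsto\|f(t,\cdot)\|_r$. The exponents conjugate to $q,r\in(1,\infty)$ are always
\[Q:=\frac q{q-1},\qquad R:=\frac r{r-1}.\]
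The law of $X_t$ is denoted by $p_t$ and identified with its density when there is one. Otherwise $\|p_t\|_R:=\infty$. With this convention, $\|\cdot\|_R$ is lower semicontinuous under weak convergence.

\subsection{Formulation and main result}
\begin{definition}
Let $0\le t_0<T$. A pair $(q,r)\in(1,\infty)^2$ is \emph{subcritical on $[t_0,T]$} if
\begin{equation}\label{H}
(r-1)\big(\min(q,r)-1\big)>k^2
\end{equation}
and, in the case $t_0=0$, also $d/r+2/q<2$.
\end{definition}
These conditions are open, and \eqref{H} reads $k^2(R-1)(\max(Q,R)-1)<1$.

\begin{theorem}\label{thm:main}
Let $1<q,r<\infty$ and $0\le t_0<T$. There is a constant $C$ such that
\begin{equation}\label{main}
\sup_{\PP\in\cP_0}\E^\PP\int_{t_0}^T|f(t,X_t)|\,dt\le C\|f\|_{q,r}\qquad\text{for all Borel }f
\end{equation}
if and only if $(q,r)$ is subcritical on $[t_0,T]$.
\end{theorem}

By duality, \eqref{main} is equivalent to $\sup_{\PP}\int_{t_0}^T\|p_t\|_R^Q\,dt<\infty$. We prove the theorem in this form.

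\begin{remark}
The condition $d/r+2/q<2$ is due to the Dirac mass at time zero and is already present for Brownian motion. It implies \eqref{H} when $d\ge4$. For $t_0>0$ the answer does not depend on $d$. If $d\ge2$ and all volatility matrices with eigenvalues in $[\us,\os]$ are allowed, our conditions remain necessary, but we do not claim that they are sufficient.
\end{remark}

\section{Sufficiency}\label{sec:suff}
\subsection{A Lyapunov function via an auxiliary control problem}
Let $E$ be a finite set, and let $A$ be a symmetric matrix indexed by $E$ with
\begin{equation}\label{A}
A_{xy}\le0\quad(x\ne y),\qquad \ell_x:=\sum_yA_{xy}\ge1.
\end{equation}
In this subsection $\la f,g\ra:=\sum_xf_xg_x$ and $\|\cdot\|$ is the $\ell^R(E)$ norm. Products, powers and inequalities of vectors are componentwise.

\begin{proposition}\label{prop:lyap}
Let $1<R\le Q$ with $R\ne2$. Assume that $\kappa:=\big((Q-1)(R-1)\big)^{-1/2}$ satisfies $k<\kappa<1$. There are $c,C>0$, depending only on $Q,R,\us,\os$, and a convex function $V$ on $\R^E$ with $0\le V(p)\le C\|p\|^Q$, with the following property. At every $p\in(0,\infty)^E$, $V$ has a subgradient $v\ge0$ such that
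\begin{equation}\label{diss}
\la Av,ap\ra\ge c\|p\|^Q\qquad\text{for all }a\in[\us^2,\os^2]^E.
\end{equation}
\end{proposition}

\begin{proof}
The assumptions give $Q>2$. Put
\[\psi(y):=\frac{y^{R-1}}{R-1},\qquad\varsigma:=\operatorname{sgn}(R-2),\qquad\nu:=R-1+\frac{R-2}{Q-2}=\frac{\kappa^{-2}-1}{Q-2}.\]
Then $\varsigma\psi$ is convex, $0<\nu\le R$, and $\nu-(R-1)$ has sign $\varsigma$.

A \emph{control} is a duration $S\ge0$ together with a right-continuous map $n:[0,S)\to(0,\infty)^E$, bounded and bounded away from zero, such that
\begin{equation}\label{mono}
s\longmapsto\varsigma n_x(s)\quad\text{is non-increasing for every }x\in E.
\end{equation}
Set $u(s):=\int_0^sn$ and $v(s):=\int_s^S\psi(n)$, and define
\[J(p;n):=\int_0^S\Big[\big\la\psi(n(s)),\,p-Au(s)\big\ra-\frac1\nu\|n(s)\|^\nu\Big]ds,\qquad V(p):=\sup_{S,n}J(p;n).\]
The map $J(\cdot;n)$ is affine with gradient $v(0)\ge0$, and $S=0$ is allowed. Hence $V$ is convex, non-decreasing and non-negative. Multiply $p$ by $y>0$, $n$ by $y^\alpha$ and time by $y^{1-\alpha}$, where $\alpha=(Q-2)/(R-2)$. This multiplies $J$ by $y^Q$, so $V$ is homogeneous of degree $Q$. We may therefore assume $p>0$ and $\|p\|=1$.

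Below, $c$ and $C$ depend only on $Q,R,\us,\os$. The constants $C'$ may also depend on $A$ and $p$.

\medskip
\textit{Step 1. The value is bounded.} We have
\[\la\psi(n),Au\ra=\sum_x\ell_x\psi(n_x)u_x+\frac14\sum_{x\ne y}|A_{xy}|\,\theta_{xy}\,\frac d{ds}(u_x-u_y)^2,\]
where $\theta_{xy}:=\int_0^1(zn_x+(1-z)n_y)^{R-2}dz$. By \eqref{mono}, $\theta_{xy}$ is positive and non-increasing in $s$. As $u(0)=0$, integration by parts shows that the second sum has a non-negative integral. Thus
\begin{equation}\label{Jbound}
J(p;n)\le\int_0^S\Big[\la\psi(n),p-u\ra-\frac1\nu\|n\|^\nu\Big]ds.
\end{equation}
Note also that $\la\psi(n),p\ra\le\psi(\|n\|)$ by H\"older's inequality.

If $R>2$, then $u(s)\ge s\,n(s)$. With $N=\|n(s)\|$, the integrand in \eqref{Jbound} is at most
\[\frac{N^{R-1}-sN^R}{R-1}-\frac{N^\nu}\nu\le C\min(1,s^{1-R}),\]
which is integrable on $(0,\infty)$.

If $R<2$, then $\nu<R-1$, so the integrand is non-positive whenever $\|n\|\le c$. Let $L$ be the measure of the set of remaining times. Since $\int n_x\ind_{\{u_x\le p_x\}}ds\le p_x$, H\"older's inequality bounds the integral of $\psi(n_x)(p_x-u_x)$ over that set by $Cp_x^RL^{2-R}$. So $J\le CL^{2-R}-cL\le C$.

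In both cases $V(p)\le C$. By monotonicity and homogeneity, $V\le C\|\cdot\|^Q$ on $\R^E$.

\medskip
\textit{Step 2. A penalised problem.} Since $\nu\ne R-1$, we can fix $y_0>0$ with
\[c_0:=\psi(y_0)-(2y_0)^\nu/\nu>0.\]
Let $0<\eta\le c_0/2$, and let $M$ be so large that $y_0p$ belongs to the box $[1/M,M]^E$. Let $V_{\eta,M}$ be the supremum of $J-\eta S$ over controls with values in this box.

By Step 1, a control with non-negative penalised reward at $p$ has $S\le C/\eta$. Helly's theorem and dominated convergence then give a maximiser $(S,n)$. The constant control $y_0p$ on a short interval has positive penalised reward, so $S>0$. The vector $v(0)\ge0$ is a subgradient of $V_{\eta,M}$ at $p$, and $\la v(0),p\ra\le V(2p)\le C$. Hence $v(0)$ and $\pi:=Av(0)$ are bounded by some $C'$, independently of $\eta$ and $M$.

For $n'\in(0,\infty)^E$ define
\[H(n'):=\la\psi(n'),p\ra-\frac1\nu\|n'\|^\nu-\la\pi,n'\ra.\]
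If $n'$ is in the box and $\varsigma n'\ge\varsigma n(0)$, we may run $n'$ for a time $h$ before starting $n$. This changes $J$ by $hH(n')+o(h)$. We may also delete the interval $[0,h)$ from $n$, which changes $J$ by $-hH(n(0))+o(h)$. Optimality gives
\begin{equation}\label{energy}
H(n')\le\eta=H(n(0))\qquad\text{for all $n'$ in the box with }\varsigma n'\ge\varsigma n(0).
\end{equation}

\medskip
\textit{Step 3. The constraint \eqref{mono} is not binding at time zero.} Put
\[w(s):=\|n(s)\|^{\nu-R},\qquad G:=n^{R-2}\,(p-Au-wn)-Av.\]
If $n+\delta n$ is another control on $[0,S)$ with values in the box, then
\begin{equation}\label{var}
J(p;n+\delta n)-J(p;n)=\int_0^S\la G,\delta n\ra\,ds+O\big(\|\delta n\|_{L^\infty}\|\delta n\|_{L^1}\big).
\end{equation}
We claim that
\begin{equation}\label{kkt}
G_x(0)\le0\ \text{ if }n_x(0)<M,\qquad G_x(0)\ge0\ \text{ if }n_x(0)>1/M.
\end{equation}
Since $G(0)=\nabla H(n(0))$, \eqref{energy} gives $\varsigma G_x(0)\le0$ whenever the box leaves room to increase $\varsigma n_x(0)$. It remains to exclude $\varsigma G_x(0)<0$ when there is room to decrease it.

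Let $[0,s_1)$ be the largest interval, possibly empty, on which $n_x=n_x(0)$. On this interval $G_x+wn_x^{R-1}$ is absolutely continuous, with derivative
\begin{align*}
(A\psi(n))_x-\psi'(n_x)(An)_x={}&\sum_{y\ne x}A_{xy}\big[\psi(n_y)-\psi(n_x)-\psi'(n_x)(n_y-n_x)\big]\\
&+\ell_x\big[\psi(n_x)-n_x\psi'(n_x)\big].
\end{align*}
After multiplication by $\varsigma$ this is non-positive, by \eqref{A} and the convexity of $\varsigma\psi$. Moreover $\varsigma w$ is non-decreasing, by \eqref{mono} and $\nu\le R$. Thus $\varsigma G_x$ is non-increasing on $[0,s_1)$.

Suppose that $\varsigma G_x(0)<0$. Replace $\varsigma n_x$ by $\min(\varsigma n_x,\varsigma n_x(0)-\eps)$. For small $\eps$ this is a control in the box, and
\[\delta n_x=-\varsigma z_\eps,\qquad z_\eps:=\big(\varsigma n_x-\varsigma n_x(0)+\eps\big)^+\in[0,\eps].\]
If $s_1>0$, then $z_\eps/\eps\to\ind_{[0,s_1)}$ almost everywhere, and $\varsigma G_x\le\varsigma G_x(0)$ on $[0,s_1)$. If $s_1=0$, then the support of $z_\eps$ shrinks to $0$, we have $\int z_\eps>0$, and $G$ is right-continuous. In both cases \eqref{var} is positive for small $\eps$. This contradicts optimality and proves \eqref{kkt}.

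\medskip
\textit{Step 4. The box is not binding at time zero.} From now on $n,w,v,G$ denote the values at time zero. Fix $\eta$. The identity $H(n)=\eta$ and the bound on $\pi$ keep $\|n\|$ away from zero, uniformly in $M$. So $w$ is bounded uniformly in $M$.

If $n_x=1/M$, then \eqref{kkt} gives
\[p_x\le w/M+M^{R-2}\pi_x.\]
For $R<2$ the right side tends to $0$ as $M\to\infty$. For $R>2$, \eqref{mono} forces the $x$-component of the control to equal $1/M$ at all times. Then $\pi_x\le A_{xx}v_x=A_{xx}S\psi(1/M)$, and the right side is again at most $o(1)$. Thus for large $M$ no component of $n$ equals $1/M$. It follows that $G\ge0$, and in particular
\begin{equation}\label{piup}
\pi\le n^{R-2}p.
\end{equation}
Now use $H(n)=\eta$ again. For $R>2$ it gives $\|n\|^\nu\le C'(\|n\|^{R-1}+\|n\|)$. For $R<2$, together with \eqref{piup}, it gives
\[\frac{2-R}{R-1}\la n^{R-1},p\ra\le\frac1\nu\|n\|^\nu+\eta.\]
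In view of the sign of $\nu-(R-1)$, both inequalities imply $\|n\|\le C'$. So for large $M$ no component of $n$ equals $M$, and $G=0$. With $\theta:=n^{R-2}$ and $\rho:=wn$, this reads
\begin{equation}\label{pi}
\pi=\theta\,(p-\rho).
\end{equation}
Substitute \eqref{pi} in $H(n)=\eta$, multiply by $w$, and use
\[1-\frac1\nu=\frac{R-2}{(R-1)(1-\kappa^2)}.\]
We obtain
\begin{equation}\label{tangent}
\big\la\theta,\ \rho^2-(1-\kappa^2)\rho p\big\ra=\frac{(R-1)(1-\kappa^2)}{R-2}\,w\eta.
\end{equation}

\medskip
\textit{Step 5. Non-degeneracy.} We show that $\mathcal D:=\la\theta,p^2+\rho^2\ra\ge c$.

Let $R>2$. If $\|n\|\le y_0$, apply \eqref{energy} and \eqref{piup} with $n'=\max(n,y_0p)$. This gives $\eta\ge c_0-2y_0\|n\|^{R-2}$. Hence $\|n\|\ge c$ in any case. Consequently $w\le C$ and $\mathcal D\ge\la\theta,\rho^2\ra=\|n\|^{2\nu-R}\ge c$.

Let $R<2$ and take $n'=\min(n,y_0p)$. Then $\la\pi,n'\ra\le y_0\mathcal D$ by \eqref{piup}. Moreover
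\[p\,(n')^{R-1}\ge y_0^{R-1}p^R-y_0\theta p^2,\]
since the right side is negative where $y_0p>n$. So \eqref{energy} gives $\eta\ge c_0-\frac R{R-1}y_0\mathcal D$, and again $\mathcal D\ge c$.

\medskip
\textit{Step 6. Conclusion.} Let $\sigma_0:=(\us+\os)/2$. For $a>0$, the quadratic form
\[(y,z)\longmapsto a\,y(y-z)+\sigma_0^2\big(z^2-(1-\kappa^2)yz\big)\]
is positive definite if and only if $|\sqrt a-\sigma_0|<\kappa\sigma_0$. Since $k<\kappa$, this holds uniformly for $a\in[\us^2,\os^2]$. Apply it at $(p_x,\rho_x)$, multiply by $\theta_x$ and sum over $x$. By \eqref{pi} and \eqref{tangent},
\[\la Av,ap\ra\ge c\,\mathcal D-\sigma_0^2\,\frac{(R-1)(1-\kappa^2)}{R-2}\,w\eta\ge c-C\eta.\]
Here the term containing $\eta$ has a favourable sign if $R<2$, and $w\le C$ if $R>2$.

Finally let $\eta\to0$, with $M\to\infty$ fast enough for Step 4. Then $V_{\eta,M}\to V$ pointwise. Any limit point of the bounded vectors $v$ is a non-negative subgradient of $V$ at $p$ and satisfies \eqref{diss}.
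\end{proof}

\subsection{From finite state spaces to martingales}
\begin{corollary}\label{cor:init}
Assume \eqref{H} and $R\ne2$. Every admissible process satisfies
\[\int_0^T\|p_t\|_R^Q\,dt\le C\|p_0\|_R^Q,\]
where $C$ depends only on $Q,R,\us,\os,T$.
\end{corollary}

\begin{proof}
By H\"older's inequality in time we may increase $Q$. So we may assume the hypotheses of Proposition~\ref{prop:lyap}.By monotone convergence we may also assume that $X_0$ lies in a cube with integer side. Project $X$ on the torus built from this cube. The projection preserves $\|p_0\|_R$ and can only increase $\|p_t\|_R$, so it suffices to work on the torus.

Let $\varphi$ be a smooth, strictly positive probability density on the torus, and set
\[P_t(x):=\E[\varphi(x-X_t)],\qquad a_t(x):=\frac{\E[\hat\sigma_t^2\varphi(x-X_t)]}{P_t(x)}\in[\us^2,\os^2].\]
Let $\Delta_h$ be the discrete Laplacian of mesh $h$, with $1/h$ an integer. For small $h$ we have $\Delta\varphi\le\Delta_h\varphi+\varphi$. On the grid $E$ of mesh $h$, the matrix $A:=I-\frac12\Delta_h$ satisfies \eqref{A}, and It\^o's formula gives
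\[\partial_tP\le-A(aP)+\tfrac32aP.\]
Hence $\tilde P_t:=e^{-2\os^2t}P_t$ satisfies $\partial_t\tilde P\le-A(a\tilde P)$ for almost every $t$.

The function $t\mapsto V(\tilde P_t)$ is absolutely continuous. For almost every $t$, its derivative equals $\la v,\partial_t\tilde P_t\ra$ for every subgradient $v$ at $\tilde P_t$. With the subgradient of Proposition~\ref{prop:lyap},
\[\frac d{dt}V(\tilde P_t)\le-\la Av,a_t\tilde P_t\ra\le-c\|\tilde P_t\|^Q_{\ell^R}.\]
Therefore $\int_0^T\|P_t\|_{\ell^R}^Q\,dt\le C\|P_0\|_{\ell^R}^Q$. Multiply by $h^{dQ/R}$ and let $h\to0$, then let $\varphi$ tend to a Dirac mass. Fatou's lemma, lower semicontinuity and $\|\varphi*p_0\|_R\le\|p_0\|_R$ give the result.
\end{proof}

It remains to pass from an initial density to a Dirac mass.

\begin{lemma}\label{lem:dirac}
Under \eqref{H}, there is $C$ such that, for all $\PP\in\cP_0$ and $t>0$,
\[\int_t^{2t}\|p_s\|_R^Q\,ds\le C\,t^{1-dQ/(2r)}.\]
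\end{lemma}

\begin{proof}
By Brownian scaling it suffices to find one $t$ for which the left side is bounded uniformly in $\PP$. A probability density satisfies $\|p\|_R\le1+\|p\|_{R'}$ for $R'\ge R$. So we may increase $R$ slightly and assume $R\ne2$. Condition \eqref{H} gives $R<1+1/k$. Fix $R_1$ with $\max(R,2)<R_1<1+1/k$.

Suppose that $p_s$ is a density. For integrable $f$ vanishing outside $\{p_s>0\}$, let $\mathcal Tf(t,\cdot)$ be the measure
\[B\longmapsto\E\big[(f/p_s)(X_s)\,\ind_B(X_{s+t})\big],\qquad 0<t<1.\]
If $f$ is a probability density, this is the flow of marginals of an admissible process with initial density $f$. By \eqref{krylov} and Corollary~\ref{cor:init}, the linear map $\mathcal T$ is thus bounded from $L^1$ to $L^{1+1/d}_{t,x}$ and from $L^{R_1}$ to $L^{R_1}_{t,x}$, uniformly in $\PP$ and $s$. By the Riesz--Thorin theorem it is bounded from $L^\alpha$ to $L^\beta_{t,x}$ whenever $1\le\alpha\le R_1$ and
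\[\frac1\beta-\frac1{R_1}=\chi\Big(\frac1\alpha-\frac1{R_1}\Big),\qquad\chi:=\frac{d/(d+1)-1/R_1}{1-1/R_1}\in(0,1).\]
Taking $f=p_s$, we find $s'\in(s,s+1)$ with $\|p_{s'}\|_\beta\le C\|p_s\|_\alpha$.

By \eqref{krylov} we can start with $\alpha=1$ at some $s<1$. After a fixed number of iterations the exponent exceeds $R$. So there is $t_*$, independent of $\PP$, such that $\|p_s\|_R\le C$ for some $s\le t_*$. Corollary~\ref{cor:init}, applied from time $s$, bounds the integral over $[t_*,2t_*]$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Sum Lemma~\ref{lem:dirac} over dyadic intervals. If $t_0>0$ the sum is finite. If $t_0=0$ it converges when $dQ<2r$, that is, when $d/r+2/q<2$.
\end{proof}

\section{Necessity}\label{sec:nec}
After a dilation of space we may assume $\us=\sigma_-:=1-k$ and $\os=\sigma_+:=1+k$. Fix an open interval $I$ with closure in $(t_0,T)$, the cube $D:=(0,1)^d$, and a parameter $b\in[1,1+k]$.

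\subsection{Models with a prescribed density}
Let
\[\mathcal C:=\{(p,m):\ p\ge0,\ \sigma_-^2p\le m\le\sigma_+^2p\},\qquad z_0:=(1,b\sigma_-)\in\mathcal C.\]
For $\phi\in C_c^\infty(I\times D)$ put $z_\phi=(p_\phi,m_\phi):=z_0+(\frac12\Delta\phi,\partial_t\phi)$. We call $\phi$ \emph{feasible} if $z_\phi$ stays within distance $1/2$ of $\mathcal C$. In that case $1+p_\phi>0$.

\begin{lemma}\label{lem:model}
There is $c_1>0$ such that, for every feasible $\phi$, some $\PP\in\cP_0$ has $p_t(x)\ge c_1(1+p_\phi(t,x))$ on $I\times D$.
\end{lemma}

\begin{proof}
Let $\Gamma(t,x)$ be the density of standard Brownian motion. It is bounded below on $I\times D$, and $(1,1)$ is interior to the convex cone $\mathcal C$. Define
\[(p,m):=(\Gamma,\Gamma)-c_1z_0+c_1z_\phi.\]
For small $c_1$, independent of $\phi$, this pair is interior to $\mathcal C$, and $p\ge c_1(1+p_\phi)$ on $I\times D$. Also $\partial_tp=\frac12\Delta m$. The function $a:=m/p$ is smooth, takes values in $[\us^2,\os^2]$, and equals $1$ outside a compact subset of $I\times D$. By uniqueness for the Fokker--Planck equation, $p$ is the density of the solution of $dX=\sqrt{a(t,X)}\,dW$, $X_0=0$.
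\end{proof}

\subsection{A laminate driven by a two-state chain}
Put $e_\pm:=1-\sigma_\pm/b$, so that $e_->0\ge e_+$. For small $\delta>0$ we define a Markov chain $(\mathsf m_j,\iota_j)$ in $(0,\infty)\times\{-,+\}$, with law $\mathbf P$, and we set $\mathsf p_j:=\mathsf m_j/(b\sigma_{\iota_j})$. It starts from $\iota_0=-$ and $\mathsf p_0=1$. Given $\iota_j=\iota$, we let $\mathsf m_{j+1}:=(1+\delta e_\iota)\mathsf m_j$, and the sign flips with probability
\[\frac{\delta e_\iota}{1+\delta e_\iota}\cdot\frac{\sigma_{-\iota}}{\sigma_{-\iota}-\sigma_\iota}.\]
This probability is chosen so that $\mathsf p$ is a martingale.

\begin{lemma}\label{lem:lam}
Let $J\ge1$ and let $N\subset I$ be a compact null set, possibly empty. There are a feasible $\phi$, disjoint Borel sets $F_0,\dots,F_J\subset I$ with $N\subset F_J$, and functions $\rho_j:D\to[0,\infty)$ such that
\begin{gather*}
1+p_\phi(t,x)\ge\rho_j(x)\quad\text{on }F_j\times D,\\
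|F_j|\ge\tfrac12\delta e^{-(j+1)\delta}|I|\quad(j<J),\qquad|F_J|\ge\tfrac12e^{-J\delta}|I|,\\
\tfrac12\mathbf P(\mathsf p_j=y)\le|\{\rho_j=y\}|\le\mathbf P(\mathsf p_j=y)\quad(y>0).
\end{gather*}
Each $\rho_j$ takes finitely many values.
\end{lemma}

\begin{proof}
Let $\eps>0$ be small. For a path $\omega$ of the chain up to step $j$, with $\mathbf P(\omega)>0$, write $p_\omega,m_\omega,\iota_\omega$ for its final values. We construct inductively a function $\phi$, an open set $I_j\supset N$, and disjoint open sets $D_\omega\subset D$ such that:
\begin{itemize}
\item $|I_j|\ge(1-\eps)^{2j}(1+\delta)^{-j}|I|$ and $(1-\eps)^{2j}\mathbf P(\omega)\le|D_\omega|\le\mathbf P(\omega)$;
\item $z_\phi$ is within $3j\eps$ of $\mathcal C$ everywhere, and within $3j\eps$ of $(p_\omega,m_\omega)$ on $I_j\times D_\omega$.
\end{itemize}
We start with $\phi=0$, $I_0=I$ and the whole cube $D$.

\medskip
\textit{Step 1. Oscillation in time.} There are functions $\eta\in C_c^\infty(I_j)$ of arbitrarily small supremum norm such that $-1\le\eta'\le\delta$, and $\eta'=\delta$ on an open set $I'\supset N$ with $|I'|\ge(1-\eps)|I_j|/(1+\delta)$.

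Indeed, cover $N$ and most of $I_j$ by finitely many short disjoint open intervals $K\subset I_j$ with endpoints outside $N$. In each $K$ choose a finite union of compact intervals that is a neighbourhood of $N\cap K$ and has measure slightly below $|K|/(1+\delta)$. The constant $\delta$ on this set extends to a function in $C_c^\infty(K;[-1,\delta])$ with zero integral. The sum of these functions is $\eta'$.

First choose $\chi_\omega\in C_c^\infty(D_\omega;[0,1])$, equal to $1$ on an open set $D'_\omega$ with $|D'_\omega|\ge(1-\eps)|D_\omega|$. Then add
\[\eta(t)\sum_\omega e_{\iota_\omega}m_\omega\chi_\omega(x)\]
to $\phi$, with $\eta$ so small that $p_\phi$ changes by at most $\eps$. Up to the errors, $z_\phi$ moves along the segment where $p=p_\omega$ and $m$ lies between
\[(1-e_{\iota_\omega})m_\omega=\sigma_{\iota_\omega}^2p_\omega\qquad\text{and}\qquad m'_\omega:=(1+\delta e_{\iota_\omega})m_\omega.\]
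This segment is in $\mathcal C$, because $m'_\omega/p_\omega\in[b\sigma_-,b\sigma_+]\subset[\sigma_-^2,\sigma_+^2]$ for small $\delta$. On $I'\times D'_\omega$ the new value is $(p_\omega,m'_\omega)$, up to the errors.

\medskip
\textit{Step 2. Oscillation in space.} Choose $\chi\in C_c^\infty(I';[0,1])$, equal to $1$ on an open set $I_{j+1}\supset N$ with $|I_{j+1}|\ge(1-\eps)|I'|$. The two successors of $\omega$ have $p$-values $m'_\omega/(b\sigma_\pm)$, with mean $p_\omega$.

There are functions $h_\omega\in C_c^\infty(D'_\omega)$ of arbitrarily small supremum norm with the following two properties. First, $p_\omega+\frac12\Delta h_\omega$ stays within $\eps$ of the interval between these two values. Second, it equals each of them on an open subset of $D'_\omega$ whose relative measure is at least $1-\eps$ times the transition probability. One takes a cutoff times $l^{-2}h(lx_1)$ with $l$ large, where $h$ is periodic and $h''$ is a smoothed two-valued function of mean zero.

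Add $\chi(t)\sum_\omega h_\omega(x)$ to $\phi$, with $h_\omega$ so small that $m_\phi$ changes by at most $\eps$. Up to the errors, $z_\phi$ moves along a segment on which $m/p\in[b\sigma_-,b\sigma_+]$. The open subsets just obtained, shrunk if necessary, complete the induction.

\medskip
\textit{Step 3. Conclusion.} For $j<J$ let $F_j:=I_j\setminus I'$, with $I'$ from the corresponding Step 1, and let $F_J:=I_J$. Since $\int\eta'=0$, we have $|F_j|\ge\delta|I_j|/(1+\delta)$ for $j<J$. After that Step 1, $\phi$ is no longer modified on $F_j$. Let $\rho_j:=\sum_\omega p_\omega\ind_{D_\omega}$, the sum being over paths up to step $j$. All assertions hold once $\eps$ is small in terms of $J$.
\end{proof}

\begin{lemma}\label{lem:mom}
For $s>0$, let $\zeta(s)$ be the larger root of
\begin{equation}\label{char}
\zeta^2+\zeta-s(e_-+e_+)\zeta+s(s-1)e_-e_+.
\end{equation}
There is $c>0$ such that, for every $L$ and all sufficiently small $\delta$,
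\[\mathbf E[\mathsf p_j^s]\ge c\,e^{\zeta(s)j\delta}\qquad(j\delta\le L).\]
If $b=1$, the reverse inequality holds with another constant independent of $L$.
\end{lemma}

\begin{proof}
The row vector $(\mathbf E[\mathsf m_j^s\ind_{\{\iota_j=\iota\}}])_\iota$ is multiplied at each step by $\mathrm{Id}+\delta\mathsf M+O(\delta^2)$, where
\[\mathsf M=\begin{pmatrix}se_--\alpha_-&\alpha_-\\ \alpha_+&se_+-\alpha_+\end{pmatrix},\qquad\alpha_-=\frac{e_-\sigma_+}{2k},\qquad\alpha_+=-\frac{e_+\sigma_-}{2k}.\]
We have $\alpha_-+\alpha_+=1$ and $\alpha_+e_-+\alpha_-e_+=e_-e_+$. So \eqref{char} is the characteristic polynomial of $\mathsf M$. The off-diagonal entries are non-negative, so $\zeta(s)$ has a non-negative right eigenvector. Its first entry is positive because $\alpha_->0$, and both entries are positive if $b=1$. As $\delta\to0$, the products approach $e^{j\delta\mathsf M}$ uniformly for $j\delta\le L$. Since $\mathsf p_j$ and $\mathsf m_j$ are comparable, the lemma follows.
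\end{proof}

Suppose that $q\le1+k$, and choose $b=q$. Then $e_\pm=(1\mp k(Q-1))/Q$. For $s=R$, the value of \eqref{char} at $\zeta=R/Q$ is
\[\frac{R(Q-1)}{Q^2}\big[1-k^2(Q-1)(R-1)\big].\]
Hence, for this choice of $b$,
\begin{equation}\label{root}
(q-1)(r-1)\le k^2\quad\Longrightarrow\quad\zeta(R)\ge R/Q,
\end{equation}
and a strict inequality on the left gives a strict inequality on the right.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
For Brownian motion, $\|p_t\|_R$ is a multiple of $t^{-d/(2r)}$. This gives the additional condition when $t_0=0$. Suppose now that \eqref{H} fails. By Lemma~\ref{lem:model}, it suffices to show that $\int_I\|1+p_\phi(t,\cdot)\|_{L^R(D)}^Q\,dt$ is unbounded over feasible $\phi$. There are two cases.

\medskip
\textit{Case 1: $q\le1+k$ and $(q-1)(r-1)\le k^2$.} Take $b=q$ and $\delta=L/J$, with $J$ large. By Lemmas~\ref{lem:lam} and \ref{lem:mom} and by \eqref{root}, the integral is at least
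\[\sum_{j<J}|F_j|\,\|\rho_j\|_R^Q\ge c\sum_{j<J}\delta\,e^{-j\delta}e^{j\delta\zeta(R)Q/R}\ge cL,\]
and $L$ is arbitrary.

\medskip
\textit{Case 2: $r\le1+k$.} Then $R\ge R_*:=1+1/k$. Case 1, applied to the pair $(1+k,1+k)$, gives feasible $\phi$ for which
\[\Phi(t):=\int_D(1+p_\phi(t,x))^{R_*}dx\]
has arbitrarily large mean over $I$. Extend $\Phi$ to a continuous periodic function.

Divide $D$ into $l^d$ equal cubes. Over the $i$-th cube, place copies of $l^{-2}\phi(l^2t,lx)$ translated in time by $l^{-2}|I|(j+i/l^d)$, $j\in\mathbb Z$, keeping those supported in $I$. Their supports are disjoint, so their sum $\phi_l$ is feasible. For $t$ in the middle half of $I$ and large $l$, the integral $\int_D(1+p_{\phi_l})^{R_*}dx$ is a Riemann sum for the mean of $\Phi$. It converges to this mean uniformly in such $t$. Since $|D|=1$ and $R\ge R_*$, the conclusion follows for every $Q$.
\end{proof}

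\section{Application to stochastic control with an erratic horizon}\label{sec:app}
\subsection{The state at an independent horizon}
\begin{theorem}\label{thm:horizon}
Let $\tau$ denote an independent horizon, and fix $0<t_0<T$. In (i) and (ii), $\tau$ has a density $\gamma$ supported in $[t_0,T]$.
\begin{enumerate}
\item[(i)] Let $1<q\le r<\infty$. The inequality
\[\sup_{\PP\in\cP_0}\E^\PP|g(X_\tau)|\le C\|\gamma\|_q\|g\|_r\qquad\text{for all }\gamma,g\]
holds for some $C$ if $(q-1)(r-1)>k^2$, and for no $C$ if $(q-1)(r-1)<k^2$.
\item[(ii)] If $\vartheta>k^2$, there are $C,\eps>0$ such that
\[\PP(X_\tau\in B)\le C\big(\|\gamma\|_\infty^\vartheta|B|\big)^\eps\]
for all bounded $\gamma$, all $\PP\in\cP_0$ and all Borel sets $B$. If $0<\vartheta<k^2$, there is a sequence of such triples along which $\|\gamma\|_\infty^\vartheta|B|\to0$ while $\PP(X_\tau\in B)$ stays away from zero.
\item[(iii)] Let $\tau$ have an arbitrary law on $(0,T)$. Then
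\[\lim_{\eps\downarrow0}\ \sup_{|B|\le\eps}\ \sup_{\PP\in\cP_0}\PP(X_\tau\in B)=0\]
if and only if $\tau$ has a density.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1. Upper bounds.} The inequality in (i) is Theorem~\ref{thm:main} with $f=\gamma g$.

For (ii), take $r$ large and $Q=r/\vartheta$. Then $(Q-1)(R-1)\to1/\vartheta$ and $R\to1$, so \eqref{H} holds. As $\|\gamma\|_q\le\|\gamma\|_\infty^{1/Q}$, we obtain the bound with $\eps=1/r$.

The ``if'' part of (iii) follows. Up to an arbitrarily small mass, any density is bounded and supported away from zero.

\medskip
\textit{Step 2. Failure of (i).} If $(q-1)(r-1)<k^2$ and $q\le r$, then $q<1+k$. Apply Lemmas~\ref{lem:model} and \ref{lem:lam} with $b=q$ and $J\delta=L$, and let $\tau$ be uniform on $F_J$. Then $\|\gamma\|_q\le Ce^{L/Q}$. The density of $X_\tau$ dominates $c_1\rho_J$, whose $L^R$ norm is at least $ce^{L\zeta(R)/R}$. By the strict form of \eqref{root}, the ratio of these norms tends to infinity with $L$.

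\medskip
\textit{Step 3. Concentration on a small set.} Take $b=1$. Then $e_\pm=\mp k$ and $\zeta^2+\zeta=k^2s(s-1)$, so $\zeta(1)=0$ and $\zeta'(1)=k^2$. Given $0<\vartheta'<k^2$, choose $s<1$ with $(1-s)\vartheta'+\zeta(s)<0$. For $J\delta=L$ and $\delta$ small, Lemma~\ref{lem:mom} gives
\[\mathbf E\big[\mathsf p_J\ind_{\{\mathsf p_J\le e^{\vartheta'L}\}}\big]\le e^{(1-s)\vartheta'L}\,\mathbf E[\mathsf p_J^s]\longrightarrow0\qquad(L\to\infty).\]
Since $\mathbf E[\mathsf p_J]=1$, the set $B:=\{\rho_J>e^{\vartheta'L}\}$ satisfies $|B|\le e^{-\vartheta'L}$ and $\int_B\rho_J\ge1/4$ for large $L$. In the model of Lemma~\ref{lem:model},
\[\PP(X_t\in B)\ge c_1/4\qquad\text{for every }t\in F_J.\]
Taking $\vartheta'>\vartheta$ and $\tau$ uniform on $F_J$ completes (ii).

If $\tau$ has no density, choose a compact null set $N$ with $\PP(\tau\in N)>0$, and an interval $I\supset N$ with closure in $(0,T)$. Since $N\subset F_J$, we get $\PP(X_\tau\in B)\ge c_1\PP(\tau\in N)/4$. This completes (iii).
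\end{proof}

\begin{remark}
For payoffs that do not depend on time, we leave open the equality case in (i) and the sharp range when $q>r$. In the latter case Theorem~\ref{thm:main} shows that $r>1+k$ is sufficient.
\end{remark}

\subsection{Control problems and the supporting 2BSDE}
We now let $\tau$ be as in Section~\ref{sec:cox}, so that its intensity may depend on the path. The payoff is
\[\xi=\xi^b\ind_{\{\tau>T\}}+g(\tau,X_\tau)\ind_{\{\tau\le T\}}.\]

\begin{assumption}\label{ass}
On $[0,T]$ we have $\lambda_t\le\bar\lambda(t)$, where $\bar\lambda\in L^q(0,T)$ is deterministic and vanishes on $[0,t_0)$. The function $g$ is Borel with $\|g\|_{\infty,r}<\infty$, and $\xi^b$ is a bounded Borel functional of the path up to $T$.
\end{assumption}

This domination is stronger than the conditional moment bound on $\lambda$ in \cite{GM}.

An agent chooses a progressively measurable control $\alpha$, which determines a drift $\mu^\alpha$ and a running cost $c^\alpha$. Both are progressively measurable and bounded uniformly in $\alpha$. For $\PP\in\cP_0$, let $\PP^\alpha$ have density $\mathcal E(\int\hat\sigma^{-2}\mu^\alpha\cdot dX)_T$ with respect to $\PP$, and put
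\[\mathcal J(\alpha,\PP):=\E^{\PP^\alpha}\Big[\xi-\int_0^{T\wedge\tau}c^\alpha_t\,dt\Big].\]
The values of the volatility control problem and of the volatility ambiguity problem are
\[\overline V(g):=\sup_\alpha\sup_{\PP\in\cP_0}\mathcal J(\alpha,\PP),\qquad\underline V(g):=\sup_\alpha\inf_{\PP\in\cP_0}\mathcal J(\alpha,\PP).\]

Let $F_t(\omega,y,z,\hat\sigma)$ be Borel, progressively measurable, uniformly Lipschitz in $(y,z)$, and bounded at $(y,z)=0$. The pre-default 2BSDE is
\begin{equation}\label{2bsde}
\begin{aligned}
Y_t=\xi^b&+\int_t^T\Big[F_s(Y_s,Z_s,\hat\sigma_s)+\lambda_s\big(g(s,X_s)-Y_s\big)\Big]ds\\
&-\int_t^TZ_s\cdot dX_s-\int_t^TdM^\PP_s+K^\PP_T-K^\PP_t,\qquad\PP\text{-a.s., for all }\PP\in\cP_0.
\end{aligned}
\end{equation}
In \cite{GM}, the solution with erratic horizon is built from it as $Y_t\ind_{\{t<\tau\}}+g(\tau,X_\tau)\ind_{\{t\ge\tau\}}$.

An \emph{$L^{\hat p}$-solution} is understood as in \cite{PTZ}. Thus $M^\PP$ is a martingale orthogonal to $X$, the processes $K^\PP$ are non-decreasing and satisfy the minimality condition, and the usual $L^{\hat p}$ norms of all components are bounded uniformly in $\PP$.

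We use \cite[Theorem 4.1]{PTZ} in the following form. Consider a Borel generator that is uniformly Lipschitz in $(y,z)$ and has value $f^0$ at $(y,z)=0$, and a bounded terminal condition. There is a unique $L^{\hat p}$-solution provided that, for some $1<\check p<\hat p$:
\begin{enumerate}
\item[(a)] for every $(t,\omega)$, $\E\int_t^T|f^0|^{\hat p}ds$ is bounded over the models started from $(t,\omega)$;
\item[(b)] the essential supremum over $t$ of the worst-case conditional expectation of $\int_0^T|f^0|^{\check p}ds$ given $\mathcal F_{t+}$ is bounded in $L^{\hat p/\check p}(\PP)$, uniformly in $\PP$.
\end{enumerate}
Our families of models have the required measurability and stability properties by \cite{NvH}.

\subsection{The exact integrability of the default payoff}
\begin{theorem}\label{thm:control}
Let $1<q,r<\infty$ and $0\le t_0<T$.
\begin{enumerate}
\item[(i)] Suppose that $(q,r)$ is subcritical on $[t_0,T]$ and that Assumption~\ref{ass} holds. Then $\overline V$ and $\underline V$ are finite and Lipschitz in $g$ for the norm $\|\cdot\|_{\infty,r}$. If moreover $t_0=0$, then \eqref{2bsde} has a unique $L^{\hat p}$-solution for every $\hat p>1$ close enough to $1$.
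\item[(ii)] Suppose that $(q,r)$ is not subcritical on $[t_0,T]$, and let $\xi^b$, $\mu^\alpha$, $c^\alpha$ and $F$ vanish. There are a deterministic $\lambda$ and a payoff $g\ge0$ satisfying Assumption~\ref{ass} such that $\overline V(g)=+\infty$ and $\underline V(-g)=-\infty$. For these data, \eqref{2bsde} has no $L^{\hat p}$-solution for any $\hat p>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1. The values.} For $\hat p>1$ close to $1$, the pair $(q/\hat p,r/\hat p)$ is still subcritical. Theorem~\ref{thm:main} gives
\begin{equation}\label{phat}
\sup_{\PP\in\cP_0}\E^\PP\int_0^T|\bar\lambda(t)g(t,X_t)|^{\hat p}\,dt\le C\big(\|\bar\lambda\|_q\|g\|_{\infty,r}\big)^{\hat p}.
\end{equation}
Each moment of $d\PP^\alpha/d\PP$ is bounded uniformly in $\alpha$ and $\PP$. By H\"older's inequality,
\[\E^{\PP^\alpha}\big[|g(\tau,X_\tau)|\ind_{\{\tau\le T\}}\big]\le\E^{\PP^\alpha}\int_0^T\bar\lambda(t)|g(t,X_t)|\,dt\le C\|\bar\lambda\|_q\|g\|_{\infty,r}.\]
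Since $\mathcal J$ is affine in $g$, the assertions on $\overline V$ and $\underline V$ follow.

\medskip
\textit{Step 2. The 2BSDE.} Let $t_0=0$. The process $\Lambda$ is bounded on $[0,T]$, so multiplication by $e^{-\Lambda}$ preserves the solution spaces and the minimality condition. It turns \eqref{2bsde} into a 2BSDE with bounded terminal condition and with the uniformly Lipschitz generator
\[e^{-\Lambda_t}\big[F_t(e^{\Lambda_t}y,e^{\Lambda_t}z,\hat\sigma_t)+\lambda_tg(t,X_t)\big].\]
By translation, \eqref{phat} holds with the same constant from every starting time and path. This gives (a). It also bounds the conditional expectations in (b) by $\int_0^T|f^0|^{\check p}ds+C$. Then (b) follows from Jensen's inequality and \eqref{phat}.

\medskip
\textit{Step 3. Sharpness.} By Theorem~\ref{thm:main} there are $f_j\ge0$, vanishing before $t_0$, with $\|f_j\|_{q,r}\le1$ and $\sup_\PP\E^\PP\int_0^Tf_j(t,X_t)\,dt\ge4^j$. The sum $f:=\sum_j2^{-j}f_j$ has finite norm and infinite worst-case expectation. By \eqref{krylov} we may modify $f$ on a null set, so that $f$ and $\|f(t,\cdot)\|_r$ are finite everywhere.

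On $[0,T]$ put $\lambda_t:=\|f(t,\cdot)\|_r$. Put $g:=f/\lambda$ where $\lambda>0$, and $g:=0$ elsewhere. Assumption~\ref{ass} holds, and
\[-\underline V(-g)=\overline V(g)=\sup_{\PP\in\cP_0}\E^\PP\int_0^Te^{-\Lambda_t}f(t,X_t)\,dt=\infty.\]
If \eqref{2bsde} had an $L^{\hat p}$-solution, then $e^{-\Lambda}Y+\int_0^\cdot e^{-\Lambda_t}f(t,X_t)\,dt$ would be a supermartingale under every $\PP$. This would give $\overline V(g)\le\sup_\PP\E^\PP[Y_0]<\infty$, a contradiction.
\end{proof}

\end{document}
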